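\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\orbit}{\mathcal{O}}
\newcommand{\fcham}{\mathcal{C}}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{Orbital Geometry beyond Reflection Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eberhard and Roshchina extended Lewis's subdifferential formula to proximal
subgradients of functions that are Schur convex with respect to a finite
reflection group. We show that their theorem holds for a compact group of
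orthogonal transformations exactly when the orbit space is uniquely geodesic.
For these groups the formula also holds for the Fr\'echet, limiting and Clarke
subdifferentials, and each version is equivalent to Schur convexity. We give
infinite families of such groups, some connected, that define neither a normal
decomposition system nor a Fan--Theobald--von Neumann system. We also
characterise the compact groups for which the Schur--Ostrowski gradient
criterion is valid, and list the finite ones.
\end{abstract}

\section{Introduction}

Lewis \cite{Lewis96,Lewis99} showed that the subgradients of a permutation
invariant convex function can be recognised after sorting:
\begin{equation}\label{eq:L}
y\in\partial f(x)\quad\iff\quad \check y\in\partial f(\check x)
\ \text{ and }\ \ip{\check x}{\check y}=\ip xy ,
\end{equation}
where $\check x$ is the nonincreasing rearrangement of $x$. Eberhard and
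Roshchina \cite[Theorems 1 and 4]{ER} proved \eqref{eq:L} for every finite
reflection group, with $\check x$ the representative of $x$ in a fundamental
chamber, first for convex functions and then for the proximal subdifferential
of Schur convex functions. Our goal is to find the exact range of this theorem,
with respect to both the group and the function.

There are several more general settings for such calculations: normal
decomposition systems, or Eaton triples \cite{Lewis96,LT}, Euclidean Jordan
algebras \cite{LoTa}, Fan--Theobald--von Neumann systems \cite{GJ,JG} and
spectral decomposition systems \cite{BBC}. In \cite{Lewis99,LoTa,BBC}
subgradients of nonconvex functions are lifted from a space of eigenvalues,
where the theorem of \cite{ER} can then be applied. When the orbits of a group
$G$ are the spectral classes of any of these systems, there is an eigenvalue
map $\lambda$ into an inner product space such that
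\begin{equation}\label{eq:flat}
\ip{\lambda(x)}{\lambda(y)}=\max_{g\in G}\ip{gx}{y}\qquad\text{for all }x,y.
\end{equation}
This assumption stays close to reflection groups. Mixon and Qaddura \cite{MQ}
showed that under \eqref{eq:flat} the right hand side reduces to that of a
finite reflection group. Larotonda and Tam \cite{LT} identified Eaton triples
with the polar representations whose Weyl group is generated by reflections.

In this paper we work with an arbitrary compact group and do not assume
\eqref{eq:flat}. We prove that \eqref{eq:L} holds for all lower semicontinuous
Schur convex functions if and only if shortest paths in the orbit space are
unique, and that this condition is strictly weaker than \eqref{eq:flat}, even
for connected groups. For such groups we also prove a converse: a lower
semicontinuous invariant function that satisfies \eqref{eq:L} is Schur convex.
The closest predecessors of the converse are the Schur--Ostrowski theorems for
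smooth functions of Eaton and Perlman \cite{EP} (reflection groups) and
Niezgoda \cite{Niezgoda} (group induced cone orderings). Both use a fixed
chamber, which is not available here.

Section~\ref{sec:groups} explains how to read \eqref{eq:L} without a chamber.
The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:main}.
In Section~\ref{sec:faces} we determine the groups for which the inner product
condition in \eqref{eq:L} already implies Schur convexity, and describe the
finite groups explicitly. Section~\ref{sec:matrix} contains the new examples.
For infinite groups our criteria are geometric, and we do not give a list of
all the representations that satisfy them.

Throughout, $G$ is a compact subgroup of $O(n)$ and
$\R_{+\infty}=\R\cup\{+\infty\}$. We write $\co$ and $\ri$ for convex hull and
relative interior, and lsc for lower semicontinuous.

\section{Compact groups and aligned pairs}\label{sec:groups}

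Let $\orbit(x)$ be the orbit of $x$, let $C_G(x)$ be its stabiliser, and put
$K(x)=\co\orbit(x)$. The relation $y\preceq x$, defined by $y\in K(x)$, is
closed and transitive. A function $f:\R^n\to\R_{+\infty}$ is \emph{Schur
convex} if $y\preceq x$ implies $f(y)\le f(x)$. Such a function is invariant.
For a closed subgroup $H$ we denote by $P_H$ the Haar average of its elements.
This is the orthogonal projection onto the fixed space of $H$; it lies in
$\co H$, and $P_Hh=P_H$ for $h\in H$.

Borrowing a term from \cite{MNW}, we call $x$ and $y$ \emph{aligned} if
$\ip{gx}{y}\le\ip xy$ for all $g\in G$, that is, if $\|x-y\|$ is the distance
between their orbits. This relation is closed and symmetric. The set $N(x)$ of
vectors aligned with $x$ is the normal cone to $K(x)$ at $x$. It is a closed
convex cone containing $x$.

For each ordered pair of orbits fix, in any way, an aligned pair of
representatives, and write $(\check x,\check y)$ for the pair attached to
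$(\orbit(x),\orbit(y))$. This gives \eqref{eq:L} a meaning for every $G$. The
equality $\ip{\check x}{\check y}=\ip xy$ says exactly that $x$ and $y$ are
aligned.

\begin{definition}
The group $G$ has \emph{unique alignment} if for any aligned pairs $(x,y)$ and
$(x',y')$ with $x'\in\orbit(x)$ and $y'\in\orbit(y)$ there is $g\in G$ such that
$x'=gx$ and $y'=gy$.
\end{definition}

The following result of Eaton and Perlman \cite{EP} (see \cite[Lemma 6]{ER})
shows that finite reflection groups have unique alignment, and that their
chamber representatives are an admissible choice of $(\check x,\check y)$. The
same is true for all normal decomposition systems \cite{Lewis96}.

\begin{lemma}\label{lem:EP}
Let $W$ be a finite reflection group with closed chamber $\fcham$. For
$x,y\in\fcham$ and $w\in W$ we have $\ip{wx}{y}\le\ip xy$, with equality if and
only if $wx\in C_W(y)x$.
\end{lemma}

We give $\R^n/G$ the metric defined by the distance between orbits. For polar
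representations of connected groups, shortest paths in this space are known to
be unique \cite{AKLM}.

\begin{lemma}\label{lem:geodesic}
The group $G$ has unique alignment if and only if any two points of $\R^n/G$
are joined by exactly one shortest path.
\end{lemma}
\begin{proof}
Segments between aligned points project to shortest paths. Thus $\R^n/G$ is a
geodesic space, and its shortest paths are unique if and only if its midpoints
are. Fix two orbits. Let $\orbit(z)$ be a midpoint, and let $x,y$ be points of
the two orbits nearest to $z$. The triangle inequality is tight, so $x,y$ are
aligned and $z=(x+y)/2$. As this holds for every choice of nearest points, $z$
determines $x$ and $y$. Conversely, if $(x,y)$ is an aligned pair in the two
orbits and $z=(x+y)/2$, then $\orbit(z)$ is a midpoint and $x,y$ are nearest to
$z$. Hence $(x,y)\mapsto(x+y)/2$ is an equivariant bijection from the aligned
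pairs onto the union of the midpoint orbits, and the claim follows.
\end{proof}

\section{Subdifferential of a Schur convex function}\label{sec:main}

For an lsc function $f$, the proximal, Fr\'echet, limiting and Clarke
subdifferentials at $x$ consist of those $y$ for which $(y,-1)$ belongs to the
corresponding normal cone to the epigraph at $(x,f(x))$. The singular
subdifferentials use $(y,0)$ instead. All are empty if $f(x)=+\infty$. We say
that a subdifferential \emph{satisfies} \eqref{eq:L} if that equivalence holds
for all $x,y\in\R^n$.

\begin{theorem}\label{thm:main}
For a compact group $G\subseteq O(n)$ the following are equivalent.
\begin{itemize}
\item[(i)] $G$ has unique alignment, that is, $\R^n/G$ is uniquely geodesic.
\item[(ii)] The proximal subdifferential of every lsc Schur convex function
$f:\R^n\to\R_{+\infty}$ satisfies \eqref{eq:L}.
\item[(iii)] For every lsc invariant $f:\R^n\to\R_{+\infty}$, and for $\partial$
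any one of the proximal, Fr\'echet, limiting and Clarke subdifferentials,
$\partial f$ satisfies \eqref{eq:L} if and only if $f$ is Schur convex.
\end{itemize}
In this case the four singular subdifferentials of an lsc Schur convex function
also satisfy \eqref{eq:L}.
\end{theorem}

The hypothesis on the epigraph in \cite[Theorem 4]{ER} amounts to $f$ being lsc
and Schur convex. That theorem is therefore statement (ii), with its singular
version, for finite reflection groups.

We first recall some standard facts. The proximal subdifferential $\partial_pf$
is the smallest of the four, and $y\in\partial_pf(x)$ if and only if
\[
f(z)\ge f(x)+\ip{y}{z-x}-\sigma\|z-x\|^2
\]
for some $\sigma\ge0$ and all $z$ near $x$ \cite[Chapter 1]{CLSW}. For a
Lipschitz function $\phi$ we use three properties of the Clarke subdifferential
\cite[Chapter 2]{Clarke}. The set $\partial_c\phi(z)$ is the convex hull of the
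limits of gradients at points tending to $z$. The difference $\phi(b)-\phi(a)$
equals $\ip u{b-a}$ for some Clarke subgradient $u$ at a point of the open
segment $(a,b)$. Finally, at a maximiser of $\phi$ over a closed convex set,
some Clarke subgradient is normal to that set.

\begin{lemma}\label{lem:aligned}
If $f$ is lsc and Schur convex, then all eight subdifferentials at $x$ are
contained in $N(x)$.
\end{lemma}
\begin{proof}
If the epigraph contains $(x,\alpha)$, it contains the convex set
$K(x)\times\{\alpha\}$. A Fr\'echet normal at $(x,\alpha)$ is normal to this
subset, so it lies in $N(x)\times\R$. This includes proximal normals. The
inclusion passes to limiting normals because alignment is a closed relation,
and then to their closed convex hull, the Clarke normal cone.
\end{proof}

For the converse we study the condition
\begin{equation}\label{eq:A}
\partial_pf(x)\subseteq N(x)\qquad\text{for all }x\in\R^n .
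\end{equation}
We pass to Lipschitz functions by a truncated Moreau envelope. Envelopes are
used for spectral functions in \cite{DK}.

\begin{lemma}\label{lem:envelope}
Let $f$ be lsc, invariant and satisfy \eqref{eq:A}. Let $M\in\R$ and let $B$ be
an open ball centred at $0$. Then $\min\{f,M\}$ is the pointwise limit on $B$ of
invariant Lipschitz functions $\phi$ such that, for all $z\in B$,
\begin{itemize}
\item[(a)] $\partial_c\phi(z)\subseteq N(z)$;
\item[(b)] $\phi(tz+(1-t)P_Hz)\le\phi(z)$ for all $t\in[0,1]$ and all closed
subgroups $H$ of $G$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $D$ be the closed concentric ball whose radius is larger by $1$. For
$k>\max\{0,M-\min_Df\}$ put
\[
\phi_k(z)=\min\Big\{M,\ \min_{u\in D}\big(f(u)+k\|u-z\|^2\big)\Big\}.
\]
These functions are invariant and Lipschitz on $B$. They tend to $\min\{f,M\}$
as $k\to\infty$, because $f$ is lsc and bounded below on $D$.

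Suppose that $\phi=\phi_k$ is differentiable at $z\in B$. If $\phi(z)=M$, then
$\nabla\phi(z)=0\in N(z)$. Otherwise an inner minimiser $u$ satisfies
$\|u-z\|<1$, so it is interior to $D$, and $v=2k(z-u)$ belongs to
$\partial_pf(u)$. The function $f(u)+k\|u-\cdot\|^2$ touches $\phi$ from above
at $z$, so $\nabla\phi(z)=v$. By \eqref{eq:A} the convex cone $N(v)$ contains
$u$. It also contains $v$, and hence $z=u+v/(2k)$. Thus
$\nabla\phi(z)\in N(z)$ in both cases, and (a) follows by taking limits and
convex hulls.

Put $z_t=tz+(1-t)P_Hz$. Since $P_Hz=P_Hz_t\in K(z_t)$, each
$u\in\partial_c\phi(z_t)$ satisfies $t\ip u{z-P_Hz}=\ip u{z_t-P_Hz}\ge0$. By the
mean value theorem $\phi(z_t)$ is nondecreasing on $[0,1]$, which gives (b).
\end{proof}

Since $B$ and $M$ are arbitrary, $f$ is Schur convex as soon as all these
functions $\phi$ are Schur convex on their balls.

\begin{proposition}\label{prop:converse}
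If $G$ has unique alignment, then every lsc invariant function satisfying
\eqref{eq:A} is Schur convex.
\end{proposition}
\begin{proof}
Take $\phi$ as in Lemma~\ref{lem:envelope}, $x\in B$ and $\eps>0$. Let $w$
maximise $\phi+\frac\eps2\|\cdot\|^2$ over $K(x)$. By (a) there is $u\in N(w)$
such that $v=u+\eps w$ is normal to $K(x)$ at $w$. Let $H=C_G(v)$. For $h\in H$,
\[
0=\ip{w-hw}{v}=\ip{w-hw}{u}+\tfrac\eps2\|w-hw\|^2 .
\]
Both terms on the right are nonnegative, so $hw=w$. Thus $P_Hw=w$.

Since $w$ maximises $\ip\cdot v$ over $K(x)$, it is a convex combination of
points $x_1,\dots,x_r\in\orbit(x)$ aligned with $v$. Unique alignment gives
$x_j\in Hx_1$ for all $j$. Therefore $w=P_Hw=P_Hx_1$, and (b) yields
$\phi(w)\le\phi(x_1)=\phi(x)$. For every $z\in K(x)$ we now have
\[
\phi(z)\le\phi(w)+\tfrac\eps2\|w\|^2\le\phi(x)+\tfrac\eps2\|x\|^2,
\]
and it remains to let $\eps\to0$.
\end{proof}

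The next construction shows that Schur convex functions can tell apart any two
aligned pairs that the group does not identify.

\begin{proposition}\label{prop:separate}
Let $y,y'\in N(x)$ and $y'\in\orbit(y)\setminus C_G(x)y$. There is an lsc Schur
convex function $f$ with $y\in\partial_pf(x)$ and $y'\notin\partial_pf(x)$.
\end{proposition}
\begin{proof}
For $h\in C_G(x)$ the vectors $hy'$ and $y$ are distinct and have equal norms.
By compactness we can choose $c>0$ and $c_0$ with
\[
\max_{h\in C_G(x)}\ip{hy'}{y}<c_0<c<\|y\|^2 .
\]
The function $\ip{x-gx}{x}=\frac12\|x-gx\|^2$ is positive on the compact set
$\{g\in G\mid\ip{gy'}y\ge c_0\}$. Hence there is $L>0$ such that
\begin{equation}\label{eq:penalty}
\ip{Ay'}{y}\le c_0+L\ip{x-Ax}{x}
\end{equation}
for all $A\in G$, and therefore for all $A\in\co G$. Choose $\tau>0$ with
$L\tau\|x\|(1+\|y\|)\le c-c_0$, and define
\[
f(z)=\min\{ct\mid 0\le t\le\tau,\ z\preceq x+ty'\},\qquad\min\emptyset=+\infty .
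\]
The feasible pairs $(z,t)$ form a compact set, so $f$ is lsc. It is Schur
convex by transitivity of $\preceq$. We have $f(x)=0$ and $f(x+ty')\le ct$ for
$t\in[0,\tau]$. As $c<\|y'\|^2$, this shows that $y'\notin\partial_pf(x)$.

Now let $\|z-x\|\le\tau$ and $f(z)=ct<+\infty$. Write $z=A(x+ty')$ with
$A\in\co G$. Then $\|x-Ax\|\le\tau(1+\|y\|)$, so $\ip{Ay'}y\le c$ by
\eqref{eq:penalty}. Since $y\in N(x)$,
\[
\ip{z-x}{y}=\ip{Ax-x}{y}+t\ip{Ay'}{y}\le ct=f(z)-f(x).
\]
Thus $y\in\partial_pf(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two forms of (i) agree by Lemma~\ref{lem:geodesic}. Assume (i), let $f$ be
lsc and invariant, and let $\partial$ be any of the eight subdifferentials. The
isometry $(x,\alpha)\mapsto(gx,\alpha)$ preserves the epigraph, so
$\partial f(gx)=g\,\partial f(x)$ for $g\in G$. If $x,y$ are aligned, then
$(\check x,\check y)=(gx,gy)$ for some $g$, and \eqref{eq:L} holds for this
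pair. If they are not aligned and $f$ is Schur convex, then both sides of
\eqref{eq:L} are false by Lemma~\ref{lem:aligned}. This proves the `if' part of
(iii) and the final assertion.

If one of the four subdifferentials in (iii) satisfies \eqref{eq:L}, then its
value at each $x$ is contained in $N(x)$. So \eqref{eq:A} holds, and $f$ is
Schur convex by Proposition~\ref{prop:converse}. Thus (i) implies (iii), which
in turn implies (ii).

If (i) fails, there are $x,y,y'$ as in Proposition~\ref{prop:separate}. The
right hand side of \eqref{eq:L} is the same statement for $(x,y)$ and for
$(x,y')$. For the function constructed there, the left hand side is true for
the first pair and false for the second. So (ii) fails.
\end{proof}

\section{The Schur--Ostrowski criterion}\label{sec:faces}

For a smooth function and the permutation group, $\nabla f(x)\in N(x)$ is the
classical condition $(x_i-x_j)(\partial_if(x)-\partial_jf(x))\ge0$. By
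Lemma~\ref{lem:aligned} it is necessary for Schur convexity under any $G$. We
now find when it is sufficient, and so obtain the exact range of
Proposition~\ref{prop:converse}. Faces need not be exposed, and $K(x)$ counts as
a face of itself.

\begin{definition}
The group $G$ has \emph{symmetric faces} if, for each $x$ and each face $F$ of
$K(x)$ with $\dim F\ge1$, some $g\in G$ satisfies $gF=F$ and does not fix $F$
pointwise.
\end{definition}

\begin{theorem}\label{thm:SO}
For a compact group $G\subseteq O(n)$ the following are equivalent.
\begin{itemize}
\item[(i)] $G$ has symmetric faces.
\item[(ii)] Every lsc invariant function satisfying \eqref{eq:A} is Schur convex.
\item[(iii)] Every invariant $C^1$ function with $\nabla f(x)\in N(x)$ for all
$x$ is Schur convex.
\end{itemize}
\end{theorem}

In the proof, partial averages over subgroups play the role of the partial
averages over reflections in \cite{EP}.

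\begin{proof}
(i)$\Rightarrow$(ii). Take $\phi$ as in Lemma~\ref{lem:envelope} and $x\in B$.
We show that $\phi\le\phi(x)$ on each face $F$ of $K(x)$, by induction on
$\dim F$. Extreme points lie in $\orbit(x)$, so let $\dim F\ge1$ and
$H=\{g\in G\mid gF=F\}$. By (i), the points $y\in F$ with $P_Hy\ne y$ are dense
in $F$. For such $y$, the ray from $P_Hy\in F$ through $y$ leaves $F$ at a point
$z$ of a face of smaller dimension. As $P_Hz=P_Hy$,
Lemma~\ref{lem:envelope}(b) gives $\phi(y)\le\phi(z)\le\phi(x)$. Continuity of
$\phi$ completes the induction.

(ii)$\Rightarrow$(iii) holds because $\partial_pf(x)\subseteq\{\nabla f(x)\}$.

(iii)$\Rightarrow$(i). Suppose that a face $F$ of $K(x)$ violates (i). Take
$y\in\ri F$. Choose $\rho>0$ such that $\|y\|^2+\rho^2<\|x\|^2$ and all points
of $F$ at distance at most $\rho$ from $y$ lie in $\ri F$. We claim that no $z$
satisfies
\begin{equation}\label{eq:gap}
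y\preceq z\preceq x,\qquad\|z\|^2=\|y\|^2+\rho^2 .
\end{equation}
Otherwise write $y$ as a convex combination $\sum\mu_jz_j$ with $\mu_j>0$ and
$z_j\in\orbit(z)$. All $z_j$ lie in the face $F$, and
$\sum\mu_j\|z_j-y\|^2=\rho^2$. So one of them, say $z_1$, lies in $\ri F$. If
$z_j=gz_1$, then the face $gF$ has a relative interior point in $F$. Hence
$gF\subseteq F$, and $gF=F$ by equality of dimensions. Our assumption on $F$
gives $z_j=z_1$. Then $y=z_1$, a contradiction.

Let $\Sigma$ be the semigroup generated by $G$ and the maps $e^{t(g-I)}$ with
$g\in G$ and $t\ge0$. The expansion $e^{t(g-I)}=e^{-t}\sum_jt^jg^j/j!$ shows
that $\Sigma\subseteq\co G$. Put
\[
q(z)=-\inf_{T\in\Sigma}\|Tz-y\|^2 .
\]
Then $q(y)=0$, and $q(Tz)\le q(z)$ for $T\in\Sigma$. Moreover $q(x)<0$. Indeed,
suppose that $T_jx\to y$. Apply the factors of $T_j$ one at a time, letting
each parameter $t$ grow from $0$. This gives a $\preceq$-decreasing chain from
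$x$ to $T_jx$ along which the norm varies continuously. For large $j$ the chain
contains a point of squared norm $\|y\|^2+\rho^2$. A cluster point of these
points satisfies \eqref{eq:gap}, which is impossible.

It remains to smooth $q$. Since $\|T\|\le1$ on $\Sigma$, the finite function
$q+\|\cdot\|^2$ is convex. For $k>1$ the envelope
\[
q_k(z)=\min_u\big(q(u)+k\|u-z\|^2\big)=k\|z\|^2-(q+k\|\cdot\|^2)^*(2kz)
\]
is $C^1$, as is the conjugate of any finite strongly convex function. Testing
with $Tu$ shows that $q_k(Tz)\le q_k(z)$ for $T\in\Sigma$. So $q_k$ is
invariant, and differentiating along $e^{t(g-I)}z$ at $t=0$ gives
$\nabla q_k(z)\in N(z)$. But $q_k\to q$ pointwise, so $q_k(y)>q_k(x)$ for large
$k$, although $y\preceq x$. Thus (iii) fails.
\end{proof}

\subsection{Finite groups}

Let $G$ be finite, and let $W$ be the normal subgroup generated by the
reflections in $G$. Let $\fcham$ be a closed chamber of $W$ (all of $\R^n$ if
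$W$ is trivial), and put $\Gamma=\{g\in G\mid g\fcham=\fcham\}$. As $W$ is
simply transitive on chambers, $G=W\rtimes\Gamma$, and $\Gamma$ contains no
reflection. By a \emph{sign group} we mean a group
$\{I\}\times\{\pm I\}\times\dots\times\{\pm I\}$ acting on an orthogonal
decomposition $\R^n=V_0\oplus V_1\oplus\dots\oplus V_r$, where $r=0$ and
$V_0=\{0\}$ are allowed.

\begin{theorem}\label{thm:finite}
A finite group $G$ has unique alignment if and only if $G=W$. It has symmetric
faces if and only if $\Gamma$ is a sign group.
\end{theorem}

The first statement is a variant of known characterisations of reflection
groups; compare \cite{Steerneman,MQ}. By the second, the Schur--Ostrowski
criterion holds for the group generated by the permutations and $-I$, and fails
for the cyclic shifts of $n\ge3$ coordinates.

\begin{proof}
Let $x$ have trivial stabiliser. The edge graph of $K(x)$ is connected, so $G$
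is generated by those $s$ for which $[x,sx]$ is an edge. The vectors exposing
this edge span a hyperplane and are aligned with both $x$ and $sx$. Unique
alignment forces $s$ to fix them, so $s$ is a reflection. Together with
Lemma~\ref{lem:EP} this proves the first statement.

Next we show that $G$ has symmetric faces if and only if $\Gamma$ does. Suppose
that $\Gamma$ does, and let $F$ be a face of $K(x)$ of positive dimension,
exposed by $v$. We may assume that $x,v\in\fcham$. By Lemma~\ref{lem:EP} the
vertex set of $F$ is $C_W(v)(F\cap\Gamma x)$. So either $C_W(v)$ acts
nontrivially on $F$, or $F$ is a face of $\co\Gamma x$. In both cases $F$ has
the required symmetry.

Conversely, suppose that $G$ has symmetric faces. By averaging, $\Gamma$ fixes
an interior point $p$ of $\fcham$. To study the faces of $\co\Gamma x$ we may
add a large multiple of $p$ to $x$, so that $\co\Gamma x$ lies in the interior
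of $\fcham$. By Lemma~\ref{lem:EP} it is then the face of $K(x)$ exposed by $p$.
Its faces are faces of $K(x)$, and an element of $G$ preserving one of them
preserves $\fcham$. So $\Gamma$ has symmetric faces.

The orbits of a sign group are vertex sets of boxes, and such a group clearly
has symmetric faces. Assume now that $\Gamma$ has symmetric faces. For $x$ with
trivial stabiliser, label the vertices of $\co\Gamma x$ by $\Gamma$. There are
finitely many labelled face lattices, and each occurs on a semialgebraic set of
points $x$. Hence the labelled lattice is constant on some nonempty open set
$\Omega$. Let $E$ be the set of $s\in\Gamma$ for which $[x,sx]$ is an edge when
$x\in\Omega$. Some element exchanges the ends of this edge, so $s^2=I$. Thus
$Q_s=(I-s)/2$ is an orthogonal projection, of rank at least $2$ because $s$ is
not a reflection.

We claim that every two-dimensional face $F$ is an image under $\Gamma$ of a
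rectangle with vertices $x,sx,stx,tx$, where $s,t\in E$ and $Q_sQ_t=0$. Some
$r\ne I$ preserves $F$, and it fixes no vertex. So it either rotates $F$, or
reflects $F$ and reverses an edge. Which case occurs does not depend on
$x\in\Omega$. After moving $F$, we may assume that $[x,sx]$ and $[x,tx]$ are
distinct edges of $F$, and that $r=s$ in the second case.

In the first case, too, $s$ acts on $F$ as a reflection. Indeed, $I-r$ is
invertible on the direction plane of $F$, which contains $Q_sx$. As this holds
for all $x\in\Omega$, the range of $Q_s$ lies in the range of $I-r$, which is
$\ker(I-r)^\perp$. The centroid $c$ of $F$ is fixed by $r$, and hence by $s$.
So $s$ fixes $c$ and exchanges $x$ and $sx$. These three points are not
collinear, so $s$ preserves the plane of $F$ and reflects $F$.

The direction plane also contains $Q_tx$, so $Q_sQ_tx\in\R\,Q_sx$ for all
$x\in\Omega$. Let $a_j$ and $b_j$ be the coordinate linear forms of $Q_s$ and
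$Q_sQ_t$, numbered so that $a_1,a_2$ are independent. Then $a_1b_j=a_jb_1$ as
polynomials. Taking $j=2$ gives $b_1=\mu a_1$ for a constant $\mu$, and so
$Q_sQ_t=\mu Q_s$. Multiplication by $Q_t$ on the right shows that
$\mu\in\{0,1\}$. If $\mu=1$, then $s$ fixes the midpoint of the edge $[x,tx]$
and preserves this edge, which forces $s=t$. Hence $Q_sQ_t=0$ and $st=ts$. The
edges $[x,sx]$, $s[x,tx]$, $t[x,sx]$ and $[x,tx]$ form a cycle in the plane of
$F$, which proves the claim.

The edge graph of $\co\Gamma x$ is the Cayley graph of $(\Gamma,E)$, and the
two-skeleton of a polytope is simply connected. Therefore $\Gamma$ is presented
by the relations $s^2=I$, $s\in E$, and certain relations $(st)^2=I$ with
$Q_sQ_t=0$. If $Q_sQ_t\ne0$ for two distinct $s,t\in E$, then sending all other
generators to the identity would map the finite group $\Gamma$ onto the
infinite dihedral group. So the ranges of the $Q_s$ are mutually orthogonal,
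and $\Gamma$ is a sign group.
\end{proof}

\section{Matrix groups without a fundamental chamber}\label{sec:matrix}

We now show that Theorem~\ref{thm:main} applies beyond \eqref{eq:flat}. If
\eqref{eq:flat} holds and $x,y$ are aligned, then $x,y,x+y$ are pairwise
aligned, so they have the same Gram matrix as their images under $\lambda$.
Hence $\lambda(x+y)=\lambda(x)+\lambda(y)$. This makes midpoints in $\R^n/G$
unique, so \eqref{eq:flat} implies unique alignment. It also gives a test: for
every $z$,
\begin{equation}\label{eq:additive}
x\mapsto\max_{g\in G}\ip{gx}{z}\quad\text{is additive on aligned pairs.}
\end{equation}

Matrix spaces carry the inner product $\re\tr(X^*Y)$. For integers $m\ge2$ and
$k\ge1$, let $G_{m,k}$ be the compact group acting on $\mathbb C^{m\times m}$
that is generated by $X\mapsto\overline X$ and the maps
\[
X\mapsto UXV,\qquad U,V\text{ unitary},\quad\det(UV)^k=1 .
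\]
It acts on the phase of $\det X$ as the dihedral reflection group $D_k$ of
order $2k$. Each orbit contains exactly one matrix in the \emph{normal form}
\[
\diag(r_1,\dots,r_{m-1},r_me^{i\alpha}),\qquad
r_1\ge\dots\ge r_m\ge0,\quad0\le\alpha\le\pi/k .
\]
The invariant functions are thus the functions of the singular values and of
$\re\big((\det X)^k\big)$. The action of the identity component is studied in
\cite{GLtoric}.

\begin{theorem}\label{thm:det}
If $(m,k)\ne(2,1)$, then $G_{m,k}$ has unique alignment, and no map $\lambda$
satisfies \eqref{eq:flat}.
\end{theorem}

The proof reduces to a scalar problem. Write
$\Delta_\delta=\{\theta\in\R^m\mid\theta\ge0,\ \sum\theta_j=\delta\}$.

\begin{lemma}\label{lem:trig}
Let $w_1\ge\dots\ge w_m>0$ and $\delta\in[0,\pi]$. Consider maximising
$\sum w_j\cos\theta_j$ over $\theta\in[-\pi,\pi]^m$ subject to
$\sum\theta_j\equiv\delta\pmod{2\pi}$. The optimal value is strictly decreasing
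in $\delta$. Every solution lies in $\Delta_\delta$, or in $\pm\Delta_\pi$ if
$\delta=\pi$. Unless $m=2$ and $\delta=\pi$, the solution in $\Delta_\delta$ is
unique up to permutations that preserve $w$.
\end{lemma}
\begin{proof}
A feasible point has $\sum|\theta_j|\ge|\sum\theta_j|\ge\delta$, and scaling
down a nonzero vector $(|\theta_j|)$ strictly increases the objective. This
proves the first two claims.

Let $\theta\in\Delta_\delta$ be a solution. Exchanging two coordinates shows
that $\theta_j\le\theta_l$ whenever $w_j>w_l$. After a permutation preserving
$w$, the vector $\theta$ is therefore nondecreasing, and $\theta_j\le\pi/2$ for
$j<m$. By periodicity $\theta$ is a maximiser on the whole hyperplane
$\sum\theta_j=\delta$, so $w_j\sin\theta_j$ does not depend on $j$. With
$t=\theta_m$ and $a_j=w_m/w_j$, we get $\theta_j=\arcsin(a_j\sin t)$ for $j<m$,
and
\[
h(t):=t+\sum_{j<m}\arcsin(a_j\sin t)=\delta .
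\]
The function $\arcsin(a\sin t)$ equals $\min\{t,\pi-t\}$ on $[0,\pi]$ if $a=1$.
If $0<a<1$, it has the strictly decreasing derivative
$a\cos t\,(1-a^2+a^2\cos^2t)^{-1/2}$. Thus $h$ is concave, with $h(0)=0$ and
$h(\pi)=\pi$. For $\delta<\pi$ this determines $t$.

Let $\delta=\pi$ and $m\ge3$. Put $A=\sum_{j<m}a_j$, so that $h'(\pi)=1-A$. If
$A\le1$, then $a_j<1$ for all $j<m$. So $h$ is strictly concave and strictly
increasing, and $t=\pi$. If $A>1$, then $h(t)=\pi$ has at most one root in
$[0,\pi)$. The root $t=\pi$ is not optimal, because replacing $(0,\dots,0,\pi)$
by $(\eps a_1,\dots,\eps a_{m-1},\pi-\eps A)$ increases the objective by
$\frac12w_m(A^2-A)\eps^2+O(\eps^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $(X,Y)$ be aligned. We move it by the group to a pair that depends only on
the two orbits.

\emph{Diagonalisation.} This step is a special case of a theorem of Wiegmann
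\cite{Wiegmann}, and we include the argument. Stationarity under left and right
multiplication by $SU(m)$ shows that $XY^*-YX^*$ and $Y^*X-X^*Y$ are scalar
matrices. Their traces agree, so both equal $i\mu I$ with $\mu\in\R$. In
particular $M=Y^*X$ is normal. Substituting $XY^*=YX^*+i\mu I$ gives
\[
(X^*X)M=M(X^*X),\quad M(Y^*Y)=(Y^*Y)M,\quad (X^*X)(Y^*Y)=M^*M .
\]
The last product is Hermitian, so $X^*X$, $Y^*Y$ and $M$ all commute. Let
$v_1,\dots,v_m$ be a common orthonormal eigenbasis. The complex subspaces
spanned by $\{Xv_j,Yv_j\}$ are mutually orthogonal. Each has dimension at most
one, by the last identity and the equality case of the Cauchy--Schwarz
inequality. Hence $UXV$ and $UYV$ are diagonal for some unitary $U,V$, and
multiplying $U$ by a phase makes $\det(UV)=1$. We may thus assume that
$X=\diag(x_j)$ and $Y=\diag(y_j)$.

\emph{Moduli.} For $j\ne l$, the group can exchange $x_j$ and $x_l$, and can
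multiply them by $e^{it}$ and $e^{-it}$. With $a=x_j\overline{y_j}$ and
$b=x_l\overline{y_l}$,
\[
\max_t\,\re(ae^{it}+be^{-it})=\big(|a|^2+|b|^2+2\re(ab)\big)^{1/2}.
\]
The exchange preserves $ab$, so by alignment it cannot increase $|a|^2+|b|^2$.
This means that $(|x_j|-|x_l|)(|y_j|-|y_l|)\ge0$. After a simultaneous
permutation, both $r_j=|x_j|$ and $s_j=|y_j|$ are nonincreasing.

\emph{Phases.} Suppose first that one of the matrices is singular. By symmetry
assume that $\rank X\le\rank Y$, so $r_m=0$. Use diagonal elements of the group
and conjugation to bring $Y$ to normal form. The matrix $\diag(r_j)$ lies in
$\orbit(X)$ and has inner product $\sum r_js_j$ with $Y$. Since $y_j>0$ whenever
$r_j>0$, alignment forces $X=\diag(r_j)$, as required.

Now let both matrices be invertible, and let $e^{i\alpha}$ and $e^{i\beta}$ be
the phases of their determinants. Put $w_j=r_js_j$ and $\theta_j=\arg(y_j/x_j)$.
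Then $\ip XY=\sum w_j\cos\theta_j$ and $\sum\theta_j\equiv\beta-\alpha$. The
orbit of $X$ contains every diagonal matrix with moduli $r_j$ whose determinant
has phase in $D_ke^{i\alpha}$. By the strict monotonicity in
Lemma~\ref{lem:trig}, the points $e^{i\alpha}$ and $e^{i\beta}$ are aligned
under $D_k$. By Lemma~\ref{lem:EP}, diagonal elements and conjugation move the
pair so that $\alpha,\beta\in[0,\pi/k]$. These numbers now depend only on the
orbits, and by symmetry we assume that $\delta=\beta-\alpha\ge0$.

The vector $\theta$ solves the problem in Lemma~\ref{lem:trig}. If
$\delta=\pi$, then $k=1$, $m\ge3$ and both determinants are real, so
conjugating both matrices if necessary gives $\theta\in\Delta_\pi$. Thus
$\theta\in\Delta_\delta$ in all cases. A permutation preserving $w$ also
preserves the positive nonincreasing sequences $r$ and $s$. We may therefore
take $\theta$ to be the unique nondecreasing solution in $\Delta_\delta$.
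Finally, a diagonal element of $SU(m)$ brings $X$ to normal form without
changing $\theta$. The pair is now determined by the orbits.

\emph{Failure of \eqref{eq:flat}.} Let $0<\tau<\pi/(mk)$. For the orbits of $I$
and $e^{i\tau}I$, the solution above is $\theta=(\tau,\dots,\tau)$, with value
$m\cos\tau$. So these two matrices are aligned. For $z=\diag(1,0,\dots,0)$ the
function in \eqref{eq:additive} is the largest singular value. It is not
additive on this pair, because $|1+e^{i\tau}|<2$.
\end{proof}

Our second family includes connected groups. Recall that the compact symplectic
group $Sp(2)$ acts by conjugation on the five-dimensional space of traceless
Hermitian $2\times2$ quaternionic matrices, and that this action is a double
covering of $SO(5)$.

\begin{theorem}\label{thm:quat}
Let $m\ge2$, and let $H$ be a closed subgroup of $Sp(2)$ whose image in $SO(5)$
has unique alignment and no nonzero fixed vector. Then $Sp(m)\times H$, acting
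on $\mathbb H^{m\times2}$ by $X\mapsto UXh^*$, has unique alignment. If $H$ is
not transitive on the unit sphere of $\R^5$, then no map $\lambda$ satisfies
\eqref{eq:flat}.
\end{theorem}
\begin{proof}
Write $X^*X=pI+a$ and $Y^*Y=qI+b$ with $a,b$ traceless. By the polar
decomposition, $\max_U\ip{UX}Y$ is the sum $\sigma_1+\sigma_2$ of the two
largest singular values of $YX^*$. It is attained at $U=I$ exactly when $YX^*$
is Hermitian and positive semidefinite. We have
\[
\sigma_1^2+\sigma_2^2=\|YX^*\|^2=2pq+\ip ab,
\]
while $\sigma_1\sigma_2$ is the product of the singular values of $X$ and $Y$.
So $(\sigma_1+\sigma_2)^2-\ip ab$ depends only on the orbits. If $X,Y$ are
aligned, it follows that $a,b$ are aligned under $H$ and that
\begin{equation}\label{eq:root}
YX^*=\big(X(Y^*Y)X^*\big)^{1/2}.
\end{equation}
Moreover $\ip ab\ge\ip{P_Ha}b=0$, so $YX^*\ne0$ when $X,Y\ne0$.

Let $(X,Y)$ and $(X',Y')$ be aligned pairs in the same orbits. The case of a
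zero matrix is trivial, so by symmetry assume that $\rank X\ge\rank Y\ge1$.
Unique alignment for $H$ lets us arrange that $X'^*X'=X^*X$ and
$Y'^*Y'=Y^*Y$. Using $Sp(m)$ we can then make $X'=X$. By \eqref{eq:root},
$YX^*=Y'X^*$. If $\rank X=2$, this gives $Y=Y'$. Otherwise $Y=\eta v^*$ and
$Y'=\eta'v^*$ with the same $v$, and $\eta(Xv)^*=\eta'(Xv)^*\ne0$. Again $Y=Y'$.

If $H$ is not transitive on the sphere, there are aligned rank one matrices
$X,Y$ of norm $1$ in different orbits. Since $YX^*$ is Hermitian and nonzero,
they have the same column space. So the nuclear norm of $X+Y$ equals
$\|X+Y\|<2$. The nuclear norm is the function in \eqref{eq:additive} for any $z$
with $z^*z=I$, and hence \eqref{eq:flat} fails.
\end{proof}

For example, the image of $H$ may be $SO(3)\times SO(2)$ acting on
$\R^3\oplus\R^2$, or $SO(3)$ acting on traceless real symmetric $3\times3$
matrices. Both are normal decomposition systems. We obtain connected groups
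$Sp(m)\times U(2)$ and $Sp(m)\times SU(2)$ acting on $\R^{8m}$, which are known
in differential geometry as nonpolar representations of cohomogeneity three
\cite{GT,GLorbifold}. For them, as for the groups in Theorem~\ref{thm:det},
there is no eigenvalue map, yet by Theorem~\ref{thm:main} an lsc invariant
function satisfies Lewis's formula precisely when it is Schur convex.

\begin{thebibliography}{99}
\bibitem{AKLM} D.~Alekseevsky, A.~Kriegl, M.~Losik and P.~W. Michor.
The Riemannian geometry of orbit spaces. The metric, geodesics, and integrable
systems. arXiv:math/0102159.
\bibitem{BBC} H.~T. B\`ui, M.~N. B\`ui and C.~Clason.
Variational analysis in spectral decomposition systems. arXiv:2510.11433.
\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}.
Wiley, 1983.
\bibitem{CLSW} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern and P.~R. Wolenski.
\emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.
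\bibitem{DK} D.~Drusvyatskiy and C.~Kempton.
Variational analysis of spectral functions simplified. arXiv:1506.05170.
\bibitem{EP} M.~L. Eaton and M.~D. Perlman. Reflection groups, generalized Schur
functions, and the geometry of majorization.
\emph{Ann. Probab.} 5:829--860, 1977.
\bibitem{ER} A.~Eberhard and V.~Roshchina. Orbital geometry in optimisation.
arXiv:1410.7940.
\bibitem{GLtoric} C.~Gorodski and A.~Lytchak. Representations whose minimal
reduction has a toric identity component. arXiv:1212.5706.
\bibitem{GLorbifold} C.~Gorodski and A.~Lytchak. Isometric actions on spheres
with an orbifold quotient. arXiv:1407.5863.
\bibitem{GT} C.~Gorodski and G.~Thorbergsson. Representations of compact Lie
groups and the osculating spaces of their orbits. arXiv:math/0203196.
\bibitem{GJ} M.~S. Gowda and J.~Jeong. Commutativity, majorization, and
reduction in Fan--Theobald--von Neumann systems. arXiv:2209.14175.
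\bibitem{JG} J.~Jeong and M.~S. Gowda. Transfer principles, Fenchel conjugate
and subdifferential formulas in Fan--Theobald--von Neumann systems.
arXiv:2307.08478.
\bibitem{LT} G.~Larotonda and T.-Y. Tam. Eaton triples, polar representations,
and Lie triple systems. arXiv:2611.10859.
\bibitem{Lewis96} A.~S. Lewis. Group invariance and convex matrix analysis.
\emph{SIAM J. Matrix Anal. Appl.} 17:927--949, 1996.
\bibitem{Lewis99} A.~S. Lewis. Nonsmooth analysis of eigenvalues.
\emph{Math. Program.} 84:1--24, 1999.
\bibitem{LoTa} B.~F. Louren\c{c}o and A.~Takeda. Generalized subdifferentials of
spectral functions over Euclidean Jordan algebras. arXiv:1902.05270.
\bibitem{MNW} D.~G. Mixon, T.~Needham and N.~Willey. Certifiably correct
Fr\'echet means in orbit spaces. arXiv:2610.24191.
\bibitem{MQ} D.~G. Mixon and Y.~Qaddura. Injectivity, stability, and positive
definiteness of max filtering. arXiv:2212.11156.
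\bibitem{Niezgoda} M.~Niezgoda. On Schur--Ostrowski type theorems for group
majorizations. \emph{J. Convex Anal.} 5:81--105, 1998.
\bibitem{Steerneman} A.~G.~M. Steerneman. $G$-majorization, group-induced cone
orderings, and reflection groups. \emph{Linear Algebra Appl.} 127:107--119, 1990.
\bibitem{Wiegmann} N.~A. Wiegmann. Normal products of matrices.
\emph{Duke Math. J.} 15:633--638, 1948.
\end{thebibliography}

\end{document}
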